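# A SHORT PROOF OF STRONG CONVERGENCE OF A SHRINKING INERTIAL FORWARD-BACKWARD SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Liu's strong convergence theorem for a shrinking inertial splitting algorithm in real Hilbert spaces. The theorem concerns finitely many monotone inclusions with a common solution, Lipschitz continuous forward operators and bounded inertial parameters. The iterates form a Cauchy sequence, and a step size that occurs infinitely often identifies the limit as a solution. No weak convergence, maximality of a sum or distinction of cases is needed. With one more lemma, the argument covers monotone forward operators that are merely continuous on the whole space.

**Keywords.** Armijo rule; Inertial extrapolation; Monotone inclusion; Shrinking projection method; Tseng's algorithm.

## 1. Introduction

Many problems of convex optimization, and monotone variational inequalities, can be written in the form

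$$\text{find } x\in\Lambda:=\bigcap_{m=1}^{M}(A_m+B_m)^{-1}(0), \tag{1.1}$$

where each $A_m$ is maximal monotone and each $B_m$ is monotone and single-valued.

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\to$ denotes convergence in norm. A mapping $A:H\rightrightarrows H$ is monotone if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is maximal monotone if, in addition, it has no proper monotone extension. We write $P_Cu$ for the unique point of $C$ nearest to $u$.

For a single pair $(A,B)$, the forward-backward method [8] iterates $(I+\gamma A)^{-1}(I-\gamma B)$, and it reduces to the proximal point algorithm [14] when $B=0$. Lorenz and Pock [10] combined it with inertial extrapolation, an idea going back to Polyak [13]. Tseng [17] removed the need for cocoercivity of $B$ by adding a second forward step,

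$$z_n=(I+\gamma_nA)^{-1}(x_n-\gamma_nBx_n),\qquad x_{n+1}=z_n-\gamma_n(Bz_n-Bx_n),$$

with $\gamma_n$ found by an Armijo-type search. In general, these methods converge only weakly. Takahashi, Takeuchi and Kubota [15] obtained norm convergence for fixed point problems by projecting one point onto a decreasing sequence of closed convex sets. This is the shrinking projection method.

Liu [9, Theorem 2.1] combined inertia, Tseng's step and shrinking projections, and proved norm convergence to a solution of (1.1). The proof extracts a weak cluster point and shows that it is a solution through the weak-strong closedness of the graph of $A_m+B_m$, in two cases according to the step sizes. It then recovers norm convergence from the Kadec–Klee property. Tan, Zhou and Qin [16] treat $M=1$ with another step size rule, also by weak cluster points and maximality of the sum. Weak cluster points are likewise used in [1] for a related method with bounded inertial parameters.

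For fixed point problems, it is known that one can prove convergence of the shrinking projections first and identify the limit afterwards. Kimura and Takahashi [7] did this by Mosco convergence. Bauschke, Chen and Wang [3] did it by a Cauchy sequence argument for a single quasi-nonexpansive mapping, and theirs is the argument closest to ours.

In this paper, we prove Liu's theorem in that order. We use Tseng's inequality and the Cauchy argument of [3], both proved below, and finish with one observation: the Armijo rule returns only finitely many values, so a single continuous forward-backward mapping is applied infinitely often and must fix the limit. This gives Theorem 2.1. Since the observation is needed only near the limit, it also yields Theorem 2.2, where the $B_m$ are only monotone and continuous on $H$. Both theorems assume $\Lambda\neq\emptyset$ and bounded inertial parameters.

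We quote only the two textbook facts that define projections and resolvents.

**Lemma 1.1.** [4] *If $C\subset H$ is nonempty, closed and convex, then $P_Cu$ exists for every $u\in H$, and $\|v-P_Cu\|^2\le\|v-u\|^2-\|P_Cu-u\|^2$ for all $v\in C$.*

**Lemma 1.2.** [4, 11] *If $A$ is maximal monotone and $\gamma>0$, then $(I+\gamma A)^{-1}$ is a single-valued nonexpansive mapping from $H$ into $\operatorname{dom}A$.*

## 2. Main Results

Write $T_{m,\gamma}=(I+\gamma A_m)^{-1}(I-\gamma B_m)$ for $\gamma>0$. Liu's algorithm is the following.

---

**Algorithm 2.1** (SISA [9])

**Input:** $u,x_0\in H$; $\rho>0$; $\sigma,\kappa\in(0,1)$; a bounded real sequence $\{\alpha_n\}$; a closed convex set $C_1\supset\Lambda$, for instance $C_1=H$.

Set $x_1=P_{C_1}u$. For $n=1,2,\dots$:

1. Set $y_n=x_n+\alpha_n(x_n-x_{n-1})$.

2. For $m=1,\dots,M$, let $\gamma_{n,m}$ be the largest $\gamma\in\{\rho,\rho\sigma,\rho\sigma^2,\dots\}$ for which
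$$\gamma\|B_my-B_mT_{m,\gamma}y\|\le\kappa\|y-T_{m,\gamma}y\| \tag{2.1}$$
holds at $y=y_n$, and set
$$z_{n,m}=T_{m,\gamma_{n,m}}y_n,\qquad w_{n,m}=z_{n,m}-\gamma_{n,m}(B_mz_{n,m}-B_my_n).$$

3. Set $w_n=\frac1M\sum_{m=1}^Mw_{n,m}$, and let $C_{n+1}$ consist of all $v\in C_n$ with
$$\|w_n-v\|^2+\frac{1-\kappa^2}{M}\sum_{m=1}^M\|y_n-z_{n,m}\|^2\le\|y_n-v\|^2. \tag{2.2}$$

4. Set $x_{n+1}=P_{C_{n+1}}u$.

---

In [9], the right-hand side of (2.2) is expanded in terms of $x_n$ and $x_{n-1}$, and the conditions on the input are left implicit. In particular, boundedness of $\{\alpha_n\}$ is used in (2.13) and (2.16) of [9]. Example 3.1 shows that it cannot be omitted.

The standing assumptions are those of [9].

**(a)** $\Lambda\ne\emptyset$.

**(b)** For each $m$, both $A_m$ and $B_m$ are maximal monotone, and $B_m$ is single-valued and Lipschitz continuous on $\operatorname{dom}B_m\supset\operatorname{dom}A_m$.

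Under (b), let $L>0$ be a common Lipschitz constant of the $B_m$.

**Remark 2.1.** The algorithm evaluates $B_m$ at extrapolated points. This is legitimate because (b) forces $\operatorname{dom}B_m=H$. Indeed, let $y\in H$, $0<t<1/L$ and $J=(I+tB_m)^{-1}$. The contraction $v\mapsto y+tB_mJv$ has a fixed point $v$. Since also $v=Jv+tB_mJv$, we get $y=Jv\in\operatorname{dom}B_m$.

Thus $T_{m,\gamma}$ is continuous on $H$. By its definition,

$$z=T_{m,\gamma}y\iff y-z-\gamma B_my\in\gamma A_mz. \tag{2.3}$$

In particular, the fixed points of $T_{m,\gamma}$ are exactly the zeros of $A_m+B_m$.

**Lemma 2.1.** *Under (b), the search (2.1) terminates, and its result lies in a finite set independent of $y$.*

*Proof.* Fix $k\ge0$ with $\rho\sigma^kL\le\kappa$. Then $\gamma=\rho\sigma^k$ satisfies (2.1) at every $y$, so the result lies in $\{\rho,\rho\sigma,\dots,\rho\sigma^k\}$. □

**Theorem 2.1.** *Under (a) and (b), Algorithm 2.1 is well defined, and $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge in norm to $P_\Lambda u$.*

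*Proof.* **Step 1. Every $C_n$ contains $\Lambda$.** Let $e\in\Lambda$, and write $y,z,w,\gamma$ for $y_n,z_{n,m},w_{n,m},\gamma_{n,m}$. We have $y-w\in\gamma(A_m+B_m)z$ by (2.3), and $\|w-z\|\le\kappa\|y-z\|$ by (2.1). Since $A_m+B_m$ is monotone,

$$\begin{aligned}0\le2\langle y-w,z-e\rangle&=\|y-e\|^2-\|w-e\|^2-\|y-z\|^2+\|w-z\|^2\\&\le\|y-e\|^2-\|w-e\|^2-(1-\kappa^2)\|y-z\|^2.\end{aligned}$$

Averaging over $m$ and using the convexity of $\|\cdot\|^2$ gives (2.2) for $v=e$. Also, (2.2) is an affine inequality in $v$, because $\|v\|^2$ cancels. By induction, every $C_n$ is closed, convex and contains $\Lambda$, so the iterates exist.

**Step 2. The sequences have a common limit.** By Lemma 1.1,

$$\|v-x_n\|^2\le\|v-u\|^2-\|x_n-u\|^2\qquad(v\in C_n). \tag{2.4}$$

Taking $v\in\Lambda$ shows that $\|x_n-u\|^2$ is bounded. Taking $v=x_k$ with $k\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $x$ of $\{x_n\}$ lies in every $C_n$, as these sets are closed and nested. Since $\{\alpha_n\}$ is bounded, $y_n\to x$. Now (2.2) with $v=x$ gives $w_n\to x$ and $z_{n,m}\to x$ for each $m$.

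**Step 3. The limit is $P_\Lambda u$.** Fix $m$. By Lemma 2.1, some $\gamma$ equals $\gamma_{n,m}$ for infinitely many $n$. Along these $n$,

$$T_{m,\gamma}x=\lim T_{m,\gamma}y_n=\lim z_{n,m}=x. \tag{2.5}$$

Hence $x\in\Lambda$. Letting $n\to\infty$ in (2.4) gives $\|x-u\|^2+\|v-x\|^2\le\|v-u\|^2$ for all $v\in\Lambda$. So $x$ is the unique point of $\Lambda$ nearest to $u$. □

**Remark 2.2.** Besides (a) and (b), the statement in [9] requires one of the following:

(i) $\liminf_{n\to\infty}\gamma_{n,m}>0$;

(ii) $B_m$ is continuous on its domain, and $x\mapsto\min\{\|\Phi\|:\Phi\in(A_m+B_m)x\}$ is locally bounded on $\operatorname{dom}A_m$.

Theorem 2.1 assumes neither, so it contains that statement in full. In fact, (i) is automatic under (b), and the alternative matters only without Lipschitz continuity.

The rest of this section is not needed for Liu's theorem. It shows that (i) and (ii) remain unnecessary when (b) is weakened to the following assumption.

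**(b′)** For each $m$, $A_m$ is maximal monotone and $B_m:H\to H$ is monotone and continuous.

The mappings $T_{m,\gamma}$ are still continuous and satisfy (2.3), so we only need a local form of Lemma 2.1. Termination of the search at points of $\operatorname{dom}A_m$ is known for continuous operators; see [17] and [5, Lemma 3.2]. We need arbitrary points of $H$, and use an identity due to Crandall and Pazy [6].

**Lemma 2.2.** *Assume (b′), and let $p\in H$ satisfy $0\notin(A_m+B_m)p$. Then some $\gamma\in\{\rho,\rho\sigma,\dots\}$ satisfies (2.1) for all $y$ in a neighborhood of $p$.*

*Proof.* Drop the index $m$. By continuity, it suffices to find a trial step for which (2.1) holds strictly at $p$. Suppose there is none. Put $t_k=(\rho\sigma^k)^{-1}$ and $r_k=p-T_{\rho\sigma^k}p$. Then, using (2.3),

$$t_kr_k-Bp\in A(p-r_k),\qquad \kappa\|t_kr_k\|\le\|Bp-B(p-r_k)\|. \tag{2.6}$$

For $j<k$, the monotonicity of $A$ gives

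$$0\le2\langle t_jr_j-t_kr_k,r_k-r_j\rangle=(t_k-t_j)\big(\|r_j\|^2-\|r_k\|^2\big)-(t_k+t_j)\|r_j-r_k\|^2.$$

Since $0<t_j<t_k$, it follows that $\|r_j-r_k\|^2\le\|r_j\|^2-\|r_k\|^2$. So $\|r_k\|$ is nonincreasing and $\{r_k\}$ is Cauchy.

By the continuity of $B$, the inequality in (2.6) shows that $\{t_kr_k\}$ is bounded, whence $r_k\to0$. The same inequality now gives $t_kr_k\to0$. The inclusion in (2.6) says that

$$p-r_k=(I+A)^{-1}(p-r_k+t_kr_k-Bp).$$

In the limit, $p=(I+A)^{-1}(p-Bp)$, that is, $0\in(A+B)p$. This is a contradiction. □

**Theorem 2.2.** *Under (a) and (b′), Algorithm 2.1 is well defined, and $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge in norm to $P_\Lambda u$.*

*Proof.* At a zero of $A_m+B_m$, the test (2.1) reads $0\le0$. At every other point, the search terminates by Lemma 2.2. Steps 1 and 2 therefore apply unchanged and give a common limit $x$.

Suppose that $0\notin(A_m+B_m)x$ for some $m$. Since $y_n\to x$, Lemma 2.2 provides one trial step that satisfies (2.1) at $y_n$ for all large $n$. Hence $\{\gamma_{n,m}\}_n$ takes finitely many values, and one of them recurs infinitely often. Then (2.5) gives $0\in(A_m+B_m)x$, a contradiction. Thus $x\in\Lambda$, and (2.4) gives $x=P_\Lambda u$ as before. □

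## 3. Numerical examples

The following two examples are computed by hand and illustrate the hypotheses. In both, $M=1$, $C_1=H$, $x_0=u$ and $\Lambda=\{0\}$, and the index $m$ is omitted.

**Example 3.1** (Unbounded inertial parameters). Let $H=\mathbb R$, $A=I$, $B=0$, $u=\rho=1$ and $\kappa=1/2$. Then $\gamma_n=1$ and $w_n=z_n=y_n/2$, and (2.2) becomes $y_nv\le cy_n^2$ with $c=9/16$. For $k\ge1$, choose

$$\alpha_{2k-1}=0,\qquad \alpha_{2k}=\frac{1+c^k}{c^{k-1}-c^k}.$$

Induction gives $x_{2k}=x_{2k+1}=c^k$, $y_{2k}=-1$ and $C_{2k+1}=[-c,c^k]$. Conditions (a), (b), (i) and (ii) all hold, but neither $\{y_n\}$ nor $\{w_n\}$ tends to $0$. So the boundedness of $\{\alpha_n\}$ cannot be deleted, here or in [9].

**Example 3.2** (Failure of (b), (i) and (ii)). Let $H=\mathbb R\times\ell^2$, $u=(1,0)$ and $\alpha_n=0$. Define

$$A(s,\xi)=\big(0,(j\xi_j)_{j\ge1}\big),\qquad B(s,\xi)=(s^{1/3},0),$$

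where $A$ has its natural domain. Then (b′) holds. However, $B$ is not Lipschitz continuous, and (ii) fails because $A$ is unbounded on every neighborhood of $0$.

Suppose that $x_n=(s_n,0)$ with $s_n>0$. With $\theta=\gamma s_n^{-2/3}$, the test (2.1) reads $1-(1-\theta)^{1/3}\le\kappa$. Hence $\gamma_n<s_n^{2/3}$ and $z_n=(\zeta,0)$ with $\zeta>0$. Since $y_n-w_n=(\gamma_n\zeta^{1/3},0)$, the first inequality of Step 1 is strict for $e=0$. So (2.2) defines a half-space $\{(s,\xi):s\le b_n\}$ with $b_n>0$.

By induction, $x_n=(s_n,0)$ with $s_n>0$ for all $n$. Theorem 2.2 gives $s_n\to0$, and therefore $\gamma_n\to0$. The algorithm thus converges in norm although (b), (i) and (ii) all fail.
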